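# A Short Proof of Near-Optimality for Sampling-Based Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiperiod newsvendor model with independent demands whose distributions can be accessed only through samples. Levi, Roundy and Shmoys gave an algorithm that, with probability at least $1-\delta$, computes a base-stock policy whose expected cost is at most $1+\epsilon$ times the optimum. The number of samples it uses does not depend on the distributions.

We give a short proof of their theorem, for the same algorithm, with the same constants, and for all demands with finite mean. The computed policy is shown to be exactly optimal once a penalty of small slope is added to the cost of each period, and a triangle inequality removes the penalty. The argument also improves the bounds. With different parameters the algorithm needs on the order of $T^2$ times fewer samples, where $T$ is the horizon. A variant needs $O(T^2\log T)$ samples of each demand, in place of the original $O(T^5\log T)$.

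*Key words:* inventory; approximation; sampling; base-stock policies

*MSC subject classification:* Primary 90B05; secondary 90C39

---

## 1. Introduction

In this paper, we revisit the single-period newsvendor model and its multiperiod extension when the demands are known only through samples. In each of $T$ periods, an order is placed and then a random demand occurs. Leftover units incur a holding cost, unmet demand incurs a backlogging penalty, and both are carried into the next period. The demands are independent, but their distributions may differ.

The main theorem of Levi, Roundy and Shmoys [7, Theorem 3.5 and Corollary 3.3] states that polynomially many samples suffice to compute a policy with arbitrarily small *relative* error, whatever the distributions are. Their algorithm works backward in time. It sets each base-stock level at the first point where an estimated derivative of the remaining cost reaches a small threshold. Their analysis maintains an invariant that keeps a shadow dynamic program convex. It converts a small derivative into a relative error in each period, and it uses a coupling with the optimal policy to show that the $T$ error factors multiply.

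We prove this theorem by three short lemmas. The first shows that a policy is nearly optimal if it is exactly optimal for costs whose slopes have been slightly changed (Lemma 3.1). The second supplies such a change, namely a V-shaped penalty centered at each computed level (Lemma 3.2). The third bounds the sampling error (Lemma 3.3). The computed policy is compared directly with an arbitrary competitor. Hence we need no facts about the optimal policy, no convexity invariant and no stopping-time argument. The only outside result is the Dvoretzky–Kiefer–Wolfowitz inequality for an empirical distribution function. Since the passage to relative error is made once for the whole horizon, $\epsilon$ need not be divided among the periods, and this is what saves samples.

We next discuss earlier work. The closest is that of Cheung and Simchi-Levi [2], who prove a relative guarantee for the sample average approximation (SAA), also allowing capacities. They estimate right-hand derivatives uniformly, track their distance from those of the exact dynamic program, and pass to relative error period by period. Their sample bound grows as $T^6\log T$ (see the comparison in [11]). The use of uniform derivative estimates comes from their work, as does the rounding of derivatives in Section 4. Relative guarantees for other sample-based dynamic programs and for series systems appear in [4] and [12].

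For bounded demands, sharp *additive* guarantees follow from the learning-theoretic analysis of Xie, Ma and Xin [11] and from the derivative-based cost decomposition of Han, Fan, Zhang and Zhou [5]. Lower bounds appear in [5, 9]. These guarantees do not imply the theorem of [7], where demands may be unbounded and the optimal cost may be arbitrarily small.

Several other ingredients are also borrowed. The use of a V-shaped lower bound on the cost to turn slopes into relative errors is due to [7, Lemma 3.3]. Charging an estimation error to the costs of the solutions being compared also occurs in the two-stage analysis of [1]. The telescoping sum in Lemma 3.1 is the standard verification argument of dynamic programming (compare [6]). Viewing a computed solution as the exact solution of a nearby problem is backward error analysis [10]. Our contribution is to construct the nearby inventory problem and to apply the relative-error argument to entire policies.

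Section 2 introduces the tools in the single-period case. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats the variant with fewer samples.

## 2. Newsvendor Problem

Throughout, $0<\epsilon\le1$, $0<\delta<1$, logarithms are natural, and $z^+=\max(z,0)$. Given a holding cost $h>0$ and a shortage penalty $b>0$, the cost of ending a period with net inventory $z$, and its right-hand derivative, are
$$c(z)=hz^++b(-z)^+,\qquad c^r(z)=-b+(h+b)\mathbb 1(z\ge0).$$
Let $\lambda=\min(h,b)$ and $\Lambda=h+b$. Since $c(z)\ge\lambda|z|$, the triangle inequality gives
$$\lambda|y-y'|\le c(y-d)+c(y'-d)\qquad\text{for all }y,y',d. \tag{1}$$
We also note that, for real numbers $A,B\ge0$,
$$A-B\le\frac\epsilon3(A+B)\quad\Longrightarrow\quad A\le\frac{3+\epsilon}{3-\epsilon}\,B\le(1+\epsilon)B. \tag{2}$$

**Theorem 2.1** (Dvoretzky, Kiefer and Wolfowitz [3], with the constant of Massart [8]). *Let $F$ be any distribution function on $\mathbb R$, and let $\hat F$ be the empirical distribution function of $N$ independent samples from $F$. For each $s>0$,*
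$$\Pr\Big(\sup_y|\hat F(y)-F(y)|>s\Big)\le2e^{-2Ns^2}.$$

These facts already give the single-period result [7, Theorem 2.2]. Let the demand $D$ have distribution function $F$, with $E|D|<\infty$. Let $C(y)=E[c(y-D)]$, and let $\hat C(y)$ be the corresponding average over $N$ independent samples.

**Theorem 2.2.** *If $N\ge\frac92\big(\frac{\Lambda}{\epsilon\lambda}\big)^2\log\frac2\delta$ and $\hat y$ minimizes $\hat C$, then with probability at least $1-\delta$ we have $C(\hat y)\le(1+\epsilon)C(y)$ for all $y$.*

*Proof.* The Lipschitz function $\phi=\hat C-C$ has right-hand derivative $\Lambda(\hat F-F)$. By Theorem 2.1, its Lipschitz constant is at most $\epsilon\lambda/3$ with probability at least $1-\delta$. In that event, since $\hat y$ minimizes $C+\phi$, inequality (1) yields
$$C(\hat y)-C(y)\le\phi(y)-\phi(\hat y)\le\frac{\epsilon\lambda}3|\hat y-y|\le\frac\epsilon3\big(C(\hat y)+C(y)\big).$$
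Now apply (2). □

## 3. Multiperiod Model

Let $D_1,\dots,D_T$ be independent real random variables with $E|D_t|<\infty$. Atoms and negative values are allowed. Period $t$ has cost parameters $h_t,b_t>0$, which define $c_t$ and $c_t^r$ as above. From now on,
$$\lambda=\min_t\min(h_t,b_t),\qquad\Lambda=\max_t(h_t+b_t),\qquad n_t=T-t+1.$$
Thus (1) holds for every $c_t$.

The initial net inventory $X_1=x_1$ is given. In period $t$, a policy $P$ raises the net inventory to a level $Y_t\ge X_t$, and then $X_{t+1}=Y_t-D_t$. The level $Y_t$ may depend on past demands and on independent randomization, so it is independent of $D_t$. The expected cost of $P$ is
$$J(P)=\sum_{t=1}^TE[c_t(Y_t-D_t)].$$
The *base-stock policy* $R=(R_1,\dots,R_T)\in\mathbb R^T$ takes $Y_t=\max(X_t,R_t)$, and has finite expected cost. When $R$ is computed from samples, $J(R)$ is its expected cost on fresh demands, with the samples held fixed.

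### 3.1 Optimal Policies for Perturbed Costs

The following definition expresses the first-order optimality conditions for a model in which $e_t(y)$ has been added to the slope of the cost in period $t$.

**Definition 3.1.** A base-stock policy $R$ is *$\gamma$-certified* if there are Borel functions $e_1,\dots,e_T:\mathbb R\to[-\gamma,\gamma]$ such that the functions defined by $w_{T+1}=0$ and
$$w_t(y)=e_t(y)+E\big[c_t^r(y-D_t)+w_{t+1}(y-D_t)^+\big] \tag{3}$$
satisfy, for each $t\le T$,
$$w_t(y)\le0\ \text{ for }y<R_t,\qquad w_t(y)\ge0\ \text{ for }y\ge R_t. \tag{4}$$

**Lemma 3.1.** *If $R$ is $\gamma$-certified with $\gamma\le\epsilon\lambda/3$, then $J(R)\le(1+\epsilon)J(P)$ for every policy $P$ and every initial inventory.*

*Proof.* Each $w_t$ is bounded, so
$$W_t(y)=\int_{R_t}^yw_t(s)\,ds\qquad\text{and}\qquad V_t(x)=\int_{R_t}^xw_t(s)^+\,ds$$
are Lipschitz. Let $V_{T+1}=0$. By (4), we have $W_t(y)\ge V_t(x)$ whenever $y\ge x$, with equality at $y=\max(x,R_t)$. Define the penalty
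$$\phi_t(y)=W_t(y)-E\big[c_t(y-D_t)+V_{t+1}(y-D_t)\big].$$
Integrating (3) gives $\phi_t(y)-\phi_t(y')=\int_{y'}^ye_t(s)\,ds$, so $\phi_t$ is $\gamma$-Lipschitz.

We may assume that $J(P)<\infty$, so that the inventory levels of $P$ are integrable. Since $Y_t$ is independent of $D_t$,
$$E[c_t(Y_t-D_t)+\phi_t(Y_t)]=E[W_t(Y_t)-V_{t+1}(X_{t+1})]\ge E[V_t(X_t)-V_{t+1}(X_{t+1})],$$
with equality for the policy $R$. Summing over $t$, and marking each policy's levels by a superscript, we get
$$J(R)+\sum_tE[\phi_t(Y_t^R)]=V_1(x_1)\le J(P)+\sum_tE[\phi_t(Y_t^P)].$$
Run both policies on the same demands. Then (1), with $d=D_t$, gives
$$J(R)-J(P)\le\gamma\sum_tE|Y_t^R-Y_t^P|\le\frac\epsilon3\big(J(R)+J(P)\big).$$
The lemma follows from (2). □

### 3.2 Approximate Base-Stock Levels

We now describe the statistic that the algorithm averages. Fix levels $R_1,\dots,R_T$. For $j\ge t$, let
$$S_{tj}=D_t+\dots+D_j,\qquad A_{tj}=\max_{t<k\le j}(R_k+S_{t,k-1}),$$
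with $A_{tt}=-\infty$. Thus $y\ge A_{tj}$ means that, starting from level $y$ in period $t$, no order is placed in periods $t+1,\dots,j$. The right-hand derivative estimator of [7] is
$$Z_t(y)=\sum_{j=t}^T\mathbb 1(y\ge A_{tj})\,c_j^r(y-S_{tj}). \tag{5}$$
It involves only $D_t,\dots,D_T$ and $R_{t+1},\dots,R_T$. For $t<T$, separating the first term gives
$$Z_t(y)=c_t^r(y-D_t)+\mathbb 1(y-D_t\ge R_{t+1})\,Z_{t+1}(y-D_t).$$
Let $u_t(y)=E[Z_t(y)]$, $v_t(y)=\mathbb 1(y\ge R_t)u_t(y)$ and $v_{T+1}=0$. Since the demands are independent,
$$u_t(y)=E\big[c_t^r(y-D_t)+v_{t+1}(y-D_t)\big]. \tag{6}$$
The next lemma obtains a certificate by comparing (6) with (3).

**Lemma 3.2.** *Let $0\le\beta\le\alpha$. Suppose that, for each $t$, we have $u_t(y)\le\alpha$ for all $y<R_t$, and $u_t(R_t)\ge-\beta$. Then $R$ is $\gamma$-certified with $\gamma=\alpha+(T-1)\beta$.*

*Proof.* Take $e_t(y)=-\gamma$ for $y<R_t$ and $e_t(y)=\beta$ for $y\ge R_t$. The functions $e_t$ and $c_t^r$ are nondecreasing, so by (3) every $w_t$ is nondecreasing. We prove (4) by backward induction, together with
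$$0\le w_t^+-v_t\le(T-t+1)\beta. \tag{7}$$
Inequality (7) is trivial for $T+1$. Assume it for $t+1$. Subtracting (6) from (3) gives
$$e_t\le w_t-u_t\le e_t+(T-t)\beta.$$
For $y<R_t$, it follows that $w_t(y)\le\alpha-\gamma+(T-t)\beta\le0$. For $y\ge R_t$, it follows that $w_t(y)\ge w_t(R_t)\ge u_t(R_t)+\beta\ge0$. This is (4). Consequently, $w_t^+-v_t$ vanishes to the left of $R_t$, and elsewhere it equals $w_t-u_t\in[\beta,(T-t+1)\beta]$. This is (7). □

It remains to estimate $u_t$. Let $\hat u_t$ be the average of $Z_t$ over $N_t$ independent samples of the path $(D_t,\dots,D_T)$.

**Lemma 3.3.** *Fix $R_{t+1},\dots,R_T$ and $\eta>0$. If $N_t\ge2\big(\frac{\Lambda n_t}{\eta}\big)^2\log\frac{2T^2}\delta$, then*
$$\Pr\Big(\sup_y|\hat u_t(y)-u_t(y)|>\eta\Big)\le(2n_t-1)\frac{\delta}{T^2}.$$

*Proof.* The $j$th term of (5) equals
$$(h_j+b_j)\,\mathbb 1\big(\max(A_{tj},S_{tj})\le y\big)-b_j\,\mathbb 1(A_{tj}\le y),$$
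and the last indicator is constant when $j=t$. Hence $\hat u_t-u_t$ is a linear combination of $2n_t-1$ differences between an empirical and a true distribution function, with coefficients at most $\Lambda$ in absolute value. By Theorem 2.1, each difference exceeds $\eta/(2\Lambda n_t)$ in supremum norm with probability at most $\delta/T^2$. A union bound completes the proof. □

### 3.3 The Algorithm

The algorithm has a threshold $\theta\in(0,\lambda]$ and sample sizes $N_1,\dots,N_T$. In stage $t=T,\dots,1$, it draws $N_t$ fresh sample paths, forms $\hat u_t$ using the levels already computed, and sets
$$R_t=\inf\{y:\hat u_t(y)\ge\theta\}.$$
The function $\hat u_t$ is a right-continuous step function with finitely many jumps. It equals $-b_t$ near $-\infty$ and $h_t+\dots+h_T\ge\theta$ near $+\infty$. Therefore $R_t$ is finite, and
$$\hat u_t(y)<\theta\ \text{ for }y<R_t,\qquad\hat u_t(R_t)\ge\theta. \tag{8}$$

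When $h_t=h$ and $b_t=b$, setting (a) below is exactly the algorithm of [7, Section 3.3], where the threshold is written $\alpha_t/2$. Part (a) is therefore their Theorem 3.5.

**Theorem 3.1.** *Run the algorithm with either of the following settings:*

*(a) $\displaystyle\theta=\frac{\epsilon\lambda}{12T}$ and $\displaystyle N_t\ge72\,T^2\Big(\frac{\Lambda n_t}{\epsilon\lambda}\Big)^2\log\frac{2T}\delta$;*

*(b) $\displaystyle\theta=\frac{\epsilon\lambda}{6}$ and $\displaystyle N_t\ge72\Big(\frac{\Lambda n_t}{\epsilon\lambda}\Big)^2\log\frac{2T^2}\delta$.*

*Then, with probability at least $1-\delta$, the computed policy satisfies $J(R)\le(1+\epsilon)\inf_PJ(P)$ for every initial inventory.*

*Proof.* Let $\eta=3\theta$ in case (a) and $\eta=\theta$ in case (b). In both cases $N_t$ meets the requirement of Lemma 3.3. For (a), this is because $32\log(2T^2/\delta)\le64\log(2T/\delta)$.

Apply that lemma in each stage, conditionally on the samples of the preceding stages. Since $\sum_t(2n_t-1)=T^2$, with probability at least $1-\delta$ we have $|\hat u_t(y)-u_t(y)|\le\eta$ for all $t$ and $y$. In that event, (8) gives the hypotheses of Lemma 3.2 with $\alpha=\eta+\theta$ and $\beta=\eta-\theta$. Hence $R$ is $\gamma$-certified, where
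$$\gamma=2(T+1)\theta\le\frac{\epsilon\lambda}3\ \text{ in case (a)},\qquad\gamma=2\theta=\frac{\epsilon\lambda}3\ \text{ in case (b)}.$$
Lemma 3.1 completes the proof. □

The demand $D_t$ is sampled only in stages $1,\dots,t$. Adding their sample sizes recovers [7, Corollary 3.3].

**Corollary 3.1.** *Apart from rounding each $N_j$ up to an integer, setting (a) requires*
$$72\,\frac{T^2}{\epsilon^2}\Big(\frac\Lambda\lambda\Big)^2\log\Big(\frac{2T}\delta\Big)\sum_{j=1}^t(T-j+1)^2$$
*samples of $D_t$. In setting (b), the factor $T^2\log(2T/\delta)$ is replaced by $\log(2T^2/\delta)$.*

We note that the proof of [7, Lemma 3.5] treats $\hat u_t$ as monotone, which it need not be. For example, let $T=2$ and $R_2=1$, and suppose that every sampled path is $(0,2)$. Then $\hat u_1$ equals $h_1$ on $[0,1)$ and $h_1-b_2$ on $[1,2)$. This is why we use a uniform estimate in Lemma 3.3. The argument above shows that the theorem holds as originally stated.

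## 4. Approximating Optimal Policies with Fewer Samples

In this section, we compute the functions $w_t$ of Definition 3.1 directly from the data, so that Lemma 3.1 is the only lemma needed. The procedure is the SAA recursion with rounded derivatives, following [2].

For each $t$, draw independent samples $d_t^1,\dots,d_t^{N_t}$ of $D_t$ alone. Let $q=\epsilon\lambda/6$ and $w_{T+1}=0$. For $t=T,\dots,1$, set
$$f_t=c_t^r+w_{t+1}^+,\qquad w_t(y)=q\Big\lfloor\frac1{qN_t}\sum_{i=1}^{N_t}f_t(y-d_t^i)\Big\rfloor,\qquad R_t=\min\{y:w_t(y)\ge0\}.$$

By backward induction, $f_t$ and $w_t$ are nondecreasing, right-continuous step functions with finitely many jumps. The function $f_t$ rises from $-b_t$ to a value in $[h_t,h_t+\dots+h_T]$, and $w_t$ rises from a negative value to a value in $[0,h_t+\dots+h_T]$. Thus $R_t$ exists and (4) holds. Moreover, $w_t$ has at most $\Lambda n_t/q+1$ jumps. Each stage therefore amounts to sorting and scanning $O(N_tT\Lambda/q)$ points.

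**Theorem 4.1.** *Suppose that $N_t\ge18\big(\frac{\Lambda n_t}{\epsilon\lambda}\big)^2\log\frac{2T}\delta$ for each $t$. Then, with probability at least $1-\delta$, this policy satisfies $J(R)\le(1+\epsilon)\inf_PJ(P)$ for every initial inventory.*

*Proof.* Let $F_t$ and $\hat F_t$ be the true and empirical distribution functions of $D_t$. By Theorem 2.1, with probability at least $1-\delta$ we have $\sup_y|\hat F_t(y)-F_t(y)|\le q/(\Lambda n_t)$ for all $t$. Fix samples with this property.

Write $f_t(z)=-b_t+\sum_ka_k\mathbb 1(z\ge z_k)$, where $a_k\ge0$ and $\sum_ka_k\le\Lambda n_t$. For every $y$,
$$\Big|\frac1{N_t}\sum_if_t(y-d_t^i)-E[f_t(y-D_t)]\Big|=\Big|\sum_ka_k\,(\hat F_t-F_t)(y-z_k)\Big|\le q.$$
Rounding adds an error of at most $q$. Hence (3) holds with $|e_t|\le2q=\epsilon\lambda/3$, and Lemma 3.1 applies. □

If the rounding is omitted, the procedure solves the SAA counterpart exactly, although the bound on the number of jumps is lost. The same proof then works with $9/2$ in place of $18$. For $T=1$, this is the bound of Theorem 2.2.
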